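# Surrogate Management with Many Inexact Models at an Additive Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate management frameworks guarantee that a bad surrogate cannot prevent convergence. They do not say how many evaluations a good surrogate saves, particularly when it is an unknown one among many candidates and is itself inexact.

We answer this question for a continuously differentiable, possibly nonconvex $f$ on $\mathbb{R}^n$, given exact function values and a bound $F$ on $f(x_0)-\inf f$. Suppose that $N\ge2$ models are available on every ball of radius at most $R\le F/\epsilon$, and that one of them differs there from $f$ by a function with $\delta$-Lipschitz gradient. We give a deterministic method, knowing neither $R$ nor $\delta$, that visits a point with $\|\nabla f\|\le\epsilon$ within
$$\mathcal{O}\Big(n+\frac{F\ln N}{\epsilon R}+\frac{n\delta F}{\epsilon^2}\Big)$$
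evaluations of $f$. Work on the models is not counted. No smoothness constant of $f$ or of the models appears. For global models the middle term is $\ln N$. The bound is optimal up to a constant factor, even among randomized methods, when $n\ge2$, $F/(\epsilon R)\le N^{1/3}$, and $n$ is at least a constant times $\kappa\ln(2+\kappa)$, where $\kappa=\delta F/\epsilon^2$.

**Keywords:** Surrogate modeling, derivative-free optimization, trust-region methods, search step, evaluation complexity.

## 1 Introduction

An expensive simulation rarely comes with a single surrogate. There are coarser meshes, simplified physical laws, and families with parameters to calibrate. None of them is exact, and the best one may change from region to region. Booker et al. [2] showed how to use such models in the search step of a direct-search method, and Alexandrov et al. [1] how to correct them to first order inside a trust region. Gratton and Vicente [12] placed an arbitrary search step in front of a derivative-free trust-region step and proved that convergence to stationarity is retained.

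These guarantees are the same for a perfect surrogate and for a useless one. So are the standard complexity bounds, of order $\epsilon^{-2}$ for reaching $\|\nabla f\|\le\epsilon$; see [4, 10] for trust-region methods and [11] for finite differences. For an $L$-Lipschitz gradient, the order $nLF\epsilon^{-2}$ cannot be improved in high dimension [18, 22].

Three lines of work do measure a benefit. Taminiau, Massart, and Grapiglia [19] improve the $\mathcal{O}(n\epsilon^{-2})$ bound by a factor that depends on how many surrogate steps happened to succeed. Chayti and Karimireddy [5] and Woodworth, Mishchenko, and Bach [21] use gradients of $f$ and one given proxy, and replace $L$ by the difference in curvature between the two. Dong, Yang, and Ma [7] work with a class of models that contains $f$ exactly. Their randomized method reaches approximate second-order points with about $\epsilon^{-8}$ times the complexity of the class in evaluations, independently of $n$.

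The purpose of this paper is to determine what a collection of inexact models is worth. We ask only that one model on each ball match the curvature of $f$ to within $\delta$. Its values and gradients may be wrong by any amount. For $N$ global models we show that
$$\mathcal{O}\big(n+\ln N+n\delta F\epsilon^{-2}\big)\tag{1}$$
evaluations suffice to visit an $\epsilon$-stationary point. Thus, not knowing which model to trust costs an additive $\ln N$, multiplied by neither the dimension nor a power of $1/\epsilon$. The method cannot do this by identifying the good model, since models that differ only by narrow wells at $N$ different places take of order $N$ evaluations to tell apart. If the models are valid only on balls of radius $R$, the term $\ln N$ becomes $F\ln N/(\epsilon R)$. The method attains the best of these bounds over all $R\le F/\epsilon$.

A second contribution is a matching lower bound, under the restrictions given in the abstract. We prove that the first two terms are necessary, and we derive the necessity of the third from a theorem of Xia and Yuan [22].

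The method keeps weights on the models, as in the weighted majority algorithm [17] and its tracking variant [14]. It spends evaluations where the models disagree, as in query learning [13]. The main new ingredient is a dichotomy (Proposition 3.1). Either four evaluations discredit a fixed fraction of the models, whatever their outcome, or the models agree on a step that decreases $f$ and is long or ends near stationarity. Its proof combines Ekeland's penalization [8], a bisection over scales, and a special case of Kalton's theorem on quasi-linear functionals [16]. Broyden updates [3] then keep the factor $n$ away from $\ln N$.

Section 2 describes the framework and Section 3 establishes its complexity. Lower bounds are given in Section 4, and Section 5 discusses the limitations.

## 2 Surrogate management framework

### 2.1 The models and the outer iteration

Norms are Euclidean and $B(x;\Delta)$ is a closed ball. We fix $x_0$ and $\epsilon>0$, and call $x$ *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

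**Assumption 2.1** *The function $f$ is continuously differentiable on $\mathbb{R}^n$ and can be evaluated exactly. A number $F>0$ with $f(x_0)-\inf f\le F$ is known.*

**Assumption 2.2** *An integer $N\ge2$ is given and, for every $x$ and $\Delta>0$, a nonempty family $\mathcal{M}(x;\Delta)$ of at most $N$ continuously differentiable functions on $\mathbb{R}^n$.*

For a least-squares objective one can take $F=f(x_0)$. The families are known in advance, and only evaluations of $f$ are counted. Our iterates will lie in
$$X=\{x\in B(x_0;25F/\epsilon):\ f(x)\le f(x_0)\}.$$

**Definition 2.1** *A model $m$ is $\delta$-accurate on a ball if $\nabla(f-m)$ is $\delta$-Lipschitz on it. We denote by $\delta_f(R)\in[0,\infty]$ the smallest $\delta$ such that, for all $x\in X$ and $\Delta\in(0,R]$, some member of $\mathcal{M}(x;\Delta)$ is $\delta$-accurate on $B(x;\Delta)$.*

The outer iteration consists of runs with growing budgets. From one run to the next, the trust-region radius is halved and the tolerated model error is doubled.

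**Algorithm 2.1 Surrogate Management with Many Models**

**Initialization:** Set $T_0=\max\{n,\ln N\}$ and $k=0$.

**Run:** Apply Algorithm 2.2 from $x_k$ with $T=T_k$, and let $x_{k+1}$ be its last iterate.

**Update:** Set $T_{k+1}=2T_k$, increase $k$ by one, and start a new run.

### 2.2 The steps of a run

A run uses the constants
$$\beta=\frac{\epsilon}{400},\quad \Delta=\frac{F\ln N}{\epsilon T},\quad \delta=\frac{\epsilon^2T}{nF},\quad r=\frac\beta\delta,\quad \rho=\min\Big\{r,\frac\Delta4\Big\},\quad K=2\cdot10^6\,T,\quad \zeta=\frac{\beta}{2K}.$$
It keeps an iterate $z$ and a finite list of *hypotheses*. Hypothesis $i$ consists of a model $m_i$, a weight $w_i>0$, and a *slope* $v_i\in\mathbb{R}^n$, which is its estimate of $\nabla f(z)$.

Let $\mu$ be the probability distribution proportional to the current weights. A set of hypotheses is *heavy* if its probability exceeds $15/16$. Numbers $a_i$ *disagree at level* $\tau$ if there is no real $s$ for which $\{i:|a_i-s|\le\tau\}$ is heavy. We write
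$$E_i(x,y)=m_i(y)-m_i(x)-\nabla m_i(x)^\top(y-x).$$

Two kinds of measurements are made. The first is a difference quotient along a unit vector $d$,
$$D(d)=\frac{f(z+td)-f(z)}{t}.$$
Here $t\in(0,\rho]$ is chosen so that $\delta t\le\zeta/2$ and $\|\nabla m_i(y)-\nabla m_i(z)\|\le\zeta/2$ for all $i$ and all $y\in B(z;t)$. If some $m_i$ is $\delta$-accurate on $B(z;\rho)$, then
$$|D(d)-\nabla f(z)^\top d|\le\zeta.\tag{2}$$

The second is a *comparison* of two parallel secants. Given points $y,y'$, a unit vector $d$, and $a,b>0$, let
$$Q(\phi)=\frac{\phi(y'+bd)-\phi(y')}{b}-\frac{\phi(y+ad)-\phi(y)}{a},\qquad \mathrm{tol}(Q)=\delta\big(\|y'-y\|+|b-a|\big).$$
We have $Q(\phi)=\int_0^1[\nabla\phi(y'+sbd)-\nabla\phi(y+sad)]^\top d\,ds$. Hence a model $m$ that is $\delta$-accurate on a ball containing the four points satisfies
$$|Q(f)-Q(m)|\le\mathrm{tol}(Q).\tag{3}$$

Below, *distance traveled* means the sum of the lengths of the accepted steps.

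**Algorithm 2.2 A Run with Parameter $T$**

**Initialization:** Let $z$ be the starting point and evaluate $f(z)$. Create one hypothesis of weight $1$, with any model and slope. The run stops as soon as it would need more than $K$ evaluations.

**Step 1 (model renewal):** Perform this step at the first iteration, and whenever the distance traveled since it was last performed is at least $\Delta/2$. Replace each hypothesis $i$ by one copy for each $m\in\mathcal{M}(z;\Delta)$, with model $m$, slope $v_i$, and weight $w_i/|\mathcal{M}(z;\Delta)|$.

**Step 2 (gradient step):** Perform this step at the first iteration, and whenever the distance traveled since it was last performed is at least $r$. Set every slope to $(D(e_1),\dots,D(e_n))^\top$, where the $e_j$ are the coordinate vectors.

**Step 3 (criticality step):** Delete all hypotheses with $\|v_i\|\le\epsilon/2$. Stop if none is left.

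**Step 4 (slope test):** If the numbers $v_i^\top d$ disagree at level $2\beta/\sqrt n$ for some unit $d$, compute $D(d)$. Halve $w_i$ whenever $|v_i^\top d-D(d)|>2\beta/\sqrt n$. Then replace every $v_i$ by $v_i+(D(d)-v_i^\top d)d$ and go to Step 1.

**Step 5 (curvature test):** If the numbers $Q(m_i)$ disagree at level $\mathrm{tol}(Q)$ for some comparison with its four points in $B(z;2\rho)$, compute $Q(f)$. Delete the hypotheses whose models violate (3) and go to Step 1.

**Step 6 (search step):** Choose one of the slopes, $g$, such that
$$\mu\{i:\|v_i-g\|\le8\beta\}>3/4.\tag{4}$$
Choose $y\in B(z;\rho)$ such that, for all $i$ in a heavy set,
$$E_i(z,y)+g^\top(y-z)\le-28\beta\|y-z\|.\tag{5}$$
If $\|y-z\|<\rho/2$, require also that for every unit $d$ there be a heavy set on which
$$\big|\big(g+\nabla m_i(y)-\nabla m_i(z)\big)^\top d\big|\le179\beta.\tag{6}$$

**Step 7 (acceptance):** Evaluate $f(y)$. If
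$$f(y)\le f(z)-16\beta\|y-z\|,\tag{7}$$
replace every $v_i$ by $v_i+\nabla m_i(y)-\nabla m_i(z)$ and then set $z=y$. Otherwise delete the hypotheses that satisfy both $\|v_i-g\|\le8\beta$ and (5). Go to Step 1.

Step 3 may seem to discard the most promising hypotheses. However, if the right hypothesis is deleted there, then $z$ is already $\epsilon$-stationary.

The total weight never increases. Every completed iteration makes at least one evaluation and is of at least one of the following types.

1. **Informative iterations**, in which the total weight is multiplied by at most $31/32$. These include the iterations ending in Step 4, where at least $1/16$ of the weight is halved, and in Step 5, where at least $1/16$ is deleted. They also include those in which (7) fails, where more than $11/16$ is deleted.
2. **Long successful iterations**, in which (7) holds and $\|y-z\|\ge\rho/2$.
3. **Short successful iterations**, in which (7) holds and $\|y-z\|<\rho/2$.

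Since $16\beta=\epsilon/25$, condition (7) bounds the distance traveled over all runs by $25F/\epsilon$. In particular, all iterates lie in $X$.

## 3 Complexity of reaching first-order stationarity

We first show that Step 6 can always be carried out. This depends only on the absence of a test in Steps 4 and 5, and not on the accuracy of any model.

**Lemma 3.1** *If Step 4 finds no direction, then some slope $g$ satisfies (4).*

**Proof.** Draw $i$ and $j$ independently from $\mu$. For each unit $d$, the probability that $|(v_i-v_j)^\top d|>4\beta/\sqrt n$ is less than $1/8$, because this requires $i$ or $j$ to fall outside a heavy set.

Now let $d$ be uniform on the unit sphere. Then $\mathbb{P}(|d_1|\le1/(2\sqrt n))\le1/2$. This is checked directly for $n\le2$, and for $n\ge3$ the density of $d_1$ is at most $\sqrt{n/(2\pi)}$. So a vector $u$ with $\|u\|>8\beta$ has $|u^\top d|>4\beta/\sqrt n$ with probability at least $1/2$. It follows that $\mathbb{P}(\|v_i-v_j\|>8\beta)<1/4$, and some $j$ gives $g=v_j$. ■

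The *median* of numbers $a_i$ is the least $s$ with $\mu\{a_i\le s\}\ge1/2$. It is continuous and positively homogeneous in $(a_i)$. It lies between the least and the greatest $a_i$ on any heavy set.

The next lemma turns agreement in each separate direction into agreement on one vector, with no loss in the dimension. It is an instance of Kalton's theorem [16], and we include a short proof.

**Lemma 3.2** *Let $u_i\in\mathbb{R}^n$ and $\tau\ge0$. Suppose that for each unit $d$ the numbers $u_i^\top d$ differ by at most $\tau$ on some heavy set. Then there is $\bar u\in\mathbb{R}^n$ such that, for each $d\in\mathbb{R}^n$, one has $|(u_i-\bar u)^\top d|\le7\tau\|d\|$ on some heavy set.*

**Proof.** Let $\varphi(d)$ be the median of $u_i^\top d$. For each $d$ there is a heavy set $S(d)=S(-d)$ on which $|u_i^\top d-\varphi(d)|\le\tau\|d\|$. For unit vectors $a$ and $b$, an index common to $S(a)$, $S(b)$, and $S(a+b)$ gives
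$$\varphi(a)+\varphi(b)\le\varphi(a+b)+\tau(2+\|a+b\|).$$

Let $\bar u$ minimize the coercive convex function $u\mapsto\max_{\|d\|=1}(\varphi(d)-u^\top d)$, and let $M$ be the minimum. By optimality, the origin is a convex combination of maximizing directions. Two of them, $a$ and $b$, therefore satisfy $a^\top b\le0$, so $\|a+b\|\le\sqrt2$. If $M>0$, then
$$2M\le\varphi(a+b)-\bar u^\top(a+b)+(2+\sqrt2)\tau\le\sqrt2M+(2+\sqrt2)\tau.$$
Thus $M\le6\tau$ in all cases. On $S(d)$ we obtain $\pm(u_i-\bar u)^\top d\le7\tau\|d\|$. ■

One might now take $y$ to be a minimizer of the median of the corrected models. This is not enough. The median has kinks, and at a kink most models may still have the same large gradient. We therefore recenter the models at the minimizer and repeat on balls of halving radius. The errors made in recentering are proportional to the radius and can be summed.

**Proposition 3.1** *If Step 5 finds no comparison and $\|g\|>80\beta$, then there is a point $y$ with the properties required in Step 6.*

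**Proof.** *Consequences of agreement.* Let $x,x'\in B(z;\rho)$, and consider two limits of comparisons. In the first, the secants start at $x$ and $x'$ and have a common length tending to zero. In the second, one secant is $[x,x']$ and the other is an initial piece of it with length tending to zero. Each of these comparisons has a heavy set on which the $Q(m_i)$ differ by at most $2\,\mathrm{tol}(Q)$. There are finitely many sets, so one of them recurs along a subsequence.

The first limit shows that, for each unit $d$, the numbers $(\nabla m_i(x')-\nabla m_i(x))^\top d$ differ by at most $2\delta\|x'-x\|$ on a heavy set. Lemma 3.2 gives a vector $G(x,x')$, with $G(x,x)=0$, such that for each $d$
$$\big|\big(\nabla m_i(x')-\nabla m_i(x)-G(x,x')\big)^\top d\big|\le14\delta\|x'-x\|\,\|d\|\quad\text{on a heavy set}.\tag{8}$$
The second limit shows that the median $E(x,x')$ of the $E_i(x,x')$ satisfies
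$$|E_i(x,x')-E(x,x')|\le2\delta\|x'-x\|^2\quad\text{on a heavy set}.\tag{9}$$

Every model obeys the identity
$$E_i(x,u)=E_i(x,x')+E_i(x',u)+(\nabla m_i(x')-\nabla m_i(x))^\top(u-x'),$$
and any four heavy sets intersect. Let $x,x',u\in B(z;\rho)$ with $\|x'-x\|\le h/2$ and $\|u-x'\|\le h/2$. Then (8) and (9) yield
$$\big|E(x,u)-E(x,x')-E(x',u)-G(x,x')^\top(u-x')\big|\le2\delta\cdot\tfrac32h^2+14\delta\cdot\tfrac14h^2\le7\delta h^2.\tag{10}$$
Applying (8) to the three pairs of points with a common $d$ gives
$$\|G(x,u)-G(x,x')-G(x',u)\|\le28\delta h.\tag{11}$$

*The first step.* Set $\lambda=80\beta$, $y_0=z$, $g_0=g$, and
$$M_0(u)=E(z,u)+g^\top(u-z).$$
Let $y_1$ minimize $M_0(u)+\lambda\|u-z\|$ over $B(z;\rho)$, and put $h_1=\|y_1-z\|$. Then $M_0(y_1)\le-\lambda h_1$. Also $h_1>0$, because $\|g\|>\lambda$ and $E(z,u)=o(\|u-z\|)$.

If $h_1\ge\rho/2$, take $y=y_1$. Condition (5) follows from (9) and $\delta\rho\le\beta$, and (6) is not required.

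*The bisection.* Suppose that $h_1<\rho/2$. Set $h_0=2h_1$ and $h_l=2^{-l}h_0$, and note that $\delta h_0\le\beta$. We construct points with $\|y_{l+1}-y_l\|\le h_{l+1}$, so that the balls $B_l=B(y_l;h_l)$ are nested in $B(z;\rho)$. Define
$$g_{l+1}=g_l+G(y_l,y_{l+1}),\qquad M_l(u)=E(y_l,u)+g_l^\top(u-y_l).$$
By (10),
$$|M_l(u)-M_l(y_{l+1})-M_{l+1}(u)|\le7\delta h_l^2\qquad\text{for all }u\in B_{l+1}.\tag{12}$$
We maintain, for $l\ge1$, the property
$$M_l\ge-\sigma_lh_l\ \text{ on }B_l,\qquad\text{where }\ \sigma_l=\lambda+14\delta(h_0+\dots+h_{l-1})\le\lambda+28\beta.\tag{13}$$
The choice of $y_1$ gives $M_0(u)-M_0(y_1)\ge-\lambda h_1$ on $B_1$. Hence (12) implies (13) for $l=1$.

Assume (13) for $l$. If $M_l\ge-\sigma_lh_{l+1}$ on $B(y_l;h_{l+1})$, set $y_{l+1}=y_l$. Then $M_{l+1}=M_l$ and (13) holds for $l+1$. Otherwise choose $y_{l+1}$ in that ball with $M_l(y_{l+1})<-\sigma_lh_{l+1}$. For $u\in B_{l+1}$, (12) gives
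$$M_{l+1}(u)\ge-\sigma_lh_l+\sigma_lh_{l+1}-7\delta h_l^2=-\sigma_{l+1}h_{l+1}.$$
In both cases $M_l(y_{l+1})\le0$.

*The final point.* The finitely many gradients $\nabla m_i$ are uniformly continuous on $B(z;\rho)$. So there is $J\ge1$ with $|E(y_J,u)|\le\beta h_J$ for all $u\in B_J$. Take $y=y_J$. Property (13), used in the direction $-g_J$, gives $\|g_J\|\le\lambda+29\beta$. Summing (11) over the triples $(y_l,y_{l+1},y)$ gives
$$\|G(z,y)-(g_J-g)\|\le56\beta.$$
Therefore $\|g+G(z,y)\|\le\lambda+85\beta=165\beta$, and (8) yields (6).

Finally, sum (12) at $u=y$ and use $M_J(y)=0$:
$$M_0(y)\le M_0(y_1)+7\delta\sum_{l\ge0}h_l^2\le-40\beta h_0+10\beta h_0\le-30\beta\|y-z\|.$$
Together with (9), this is (5). ■

Step 3 leaves only slopes of norm greater than $\epsilon/2=200\beta$, so the algorithm is well defined. A short successful iteration may gain very little decrease, but it forces progress in the weights.

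**Lemma 3.3** *A completed iteration that follows a short successful one either performs Step 2 or is informative.*

**Proof.** Let $W$ be the total weight after the short step. By (4) and (6), for every unit $d$ the updated slopes satisfy $|v_i^\top d|\le187\beta$ on a set of weight greater than $11W/16$. Step 1 does not change the weighted distribution of the slopes.

Suppose that the next iteration skips Step 2 and is not informative. Then Step 3 retains a weight greater than $W/2$, and Step 4 finds no direction. By Lemma 3.1, a weight greater than $3W/8$ lies within $8\beta$ of a slope $g$ with $\|g\|>200\beta$. On this set $v_i^\top g/\|g\|>192\beta$. Since $11/16+3/8>1$, we have a contradiction. ■

We can now count evaluations. The key point is that an accurate hypothesis is penalized at most $n$ times between two gradient steps, however many tests are made.

**Lemma 3.4** *Let Assumptions 2.1 and 2.2 hold, and consider a run of Algorithm 2.1, or any run started at an iterate of earlier runs, with $T\ge\max\{n,\ln N\}$. Suppose that, each time Step 1 is performed, some member of $\mathcal{M}(z;\Delta)$ is $\delta$-accurate on $B(z;\Delta)$. Then some iterate of the run is $\epsilon$-stationary.*

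**Proof.** Suppose that none is. We follow one hypothesis, denoted by $*$, passing at each renewal to a copy with an accurate model. In Steps 2–7 the iterate is within $\Delta/2$ of the point of the last renewal. So $m_*$ is $\delta$-accurate on $B(z;2\rho)$, and (2) applies as long as $*$ is in the list.

*The slope of $*$ stays accurate.* Let $u=v_*-\nabla f(z)$. Let $a_1,\dots,a_j$ be the residuals $v_*^\top d-D(d)$ of the slope tests made since the last gradient step, and set
$$\Phi=\big(\|u\|^2+a_1^2+\dots+a_j^2\big)^{1/2}.$$
Step 2 makes $\Phi\le\zeta\sqrt n$. In a slope test, write $\xi=\nabla f(z)^\top d-D(d)$, so that $|\xi|\le\zeta$. The new vector $u$ and the new residual form the pair
$$\big((I-dd^\top)u,\ d^\top u\big)+(-\xi d,\ \xi).$$
The first term has the same norm as $u$, so $\Phi$ grows by at most $\sqrt2\zeta$. An accepted step changes $u$ by at most $\delta\|y-z\|$, and a renewal does not change it.

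In Steps 3–6, the distance traveled since the last gradient step is less than $r$. Also $n+j\le K$. Hence, in those steps,
$$\Phi\le\sqrt2\,\zeta K+\delta r\le2\beta.\tag{14}$$
In particular, $w_*$ is halved at most $n$ times per gradient step, since each halving contributes more than $4\beta^2/n$ to $\Phi^2$.

*The hypothesis $*$ is never deleted.* Deletion in Step 3 would give $\|\nabla f(z)\|\le\epsilon/2+2\beta<\epsilon$. Deletion in Step 5 is excluded by (3). If $*$ satisfies $\|v_*-g\|\le8\beta$ and (5), then by (14)
$$f(y)-f(z)\le E_*(z,y)+\nabla f(z)^\top(y-z)+\tfrac\delta2\|y-z\|^2\le\big(-28+8+2+\tfrac12\big)\beta\|y-z\|.$$
Thus (7) holds, and $*$ is not deleted in Step 7. The run can therefore end only by exceeding its budget.

*The budget is not exceeded.* The distance traveled is at most $25F/\epsilon$. Consequently:

- there are at most $1+50T/\ln N$ renewals;
- the number $n_g$ of gradient steps is at most $1+10^4T/n$, so $nn_g\le10001\,T$;
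- there are at most $50F/(\epsilon\rho)\le2\cdot10^4T$ long successful iterations.

It follows that, at all times,
$$w_*\ge N^{-1-50T/\ln N}\,2^{-10001T}\ge e^{-7000T}.$$
After $P$ informative iterations the total weight is at most $e^{-P/32}$. Hence $P\le2.3\cdot10^5\,T$. By Lemma 3.3 there are at most $P+n_g+1$ short successful iterations.

Apart from Step 2, an informative iteration costs at most four evaluations and a successful one costs one. Including the initial value and an unfinished last iteration, the run needs at most
$$1+nn_g+4P+2\cdot10^4T+(P+n_g+1)+(n+4)<K$$
evaluations. This is a contradiction. ■

The main result follows by doubling.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. For every $R\in(0,F/\epsilon]$ with $\delta_f(R)<\infty$, Algorithm 2.1 generates an $\epsilon$-stationary iterate within*
$$8\cdot10^6\,\max\Big\{n,\ \frac{F\ln N}{\epsilon R},\ \frac{nF\,\delta_f(R)}{\epsilon^2}\Big\}$$
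*evaluations of $f$.*

**Proof.** Let $T_*$ be the maximum, and note that $T_*\ge T_0$. A run with $T\ge T_*$ has $\Delta\le R$ and $\delta\ge\delta_f(R)$, so Lemma 3.4 applies to it. The first such run has $T\le2T_*$. The budgets up to and including that run add up to at most $4\cdot10^6\,T$. ■

Taking $R=F/\epsilon$ gives (1). If every family contains the zero function and $\nabla f$ is $L$-Lipschitz, the bound is never worse than $\mathcal{O}(n+\ln N+nLF\epsilon^{-2})$, whatever the other models are.

The number of models need not be fixed in advance. Let $\Omega=B(x_0;26F/\epsilon)$.

**Corollary 3.1** *Let Assumption 2.1 hold, and let $m_1,m_2,\dots$ be continuously differentiable models. There is a deterministic method such that, whenever some $m_j$ is $\delta_j$-accurate on $\Omega$, an $\epsilon$-stationary iterate is generated within $8\cdot10^6\max\{n,\ln j,n\delta_jF\epsilon^{-2}\}$ evaluations.*

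**Proof.** Use $T_k=2^kn$. In run $k$, take $N=\lfloor e^{T_k}\rfloor$ and let every family be $\{m_1,\dots,m_N\}$. Then $\Delta\le F/\epsilon$, so all the balls lie in $\Omega$. Lemma 3.4 applies as soon as $T_k$ reaches the stated maximum, and we sum the budgets as before. ■

This covers the calibration of a physical surrogate. The dependence on the parameters may be nonlinear, and they need not be identifiable.

**Corollary 3.2** *Let Assumption 2.1 hold, and let $m_\theta$, $\theta\in[0,1]^p$, be continuously differentiable models. Suppose that $\nabla(m_\theta-m_{\theta'})$ is $\Lambda\|\theta-\theta'\|_\infty$-Lipschitz on $\Omega$ for all $\theta,\theta'$, and that some $m_\theta$ is $\delta_*$-accurate on $\Omega$. Then a deterministic method, knowing neither $\Lambda$ nor $\delta_*$, generates an $\epsilon$-stationary iterate within*
$$\mathcal{O}\big(n+p\ln(2+\Lambda F\epsilon^{-2})+n\delta_*F\epsilon^{-2}\big)$$
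*evaluations.*

**Proof.** List the points of the dyadic grids of $[0,1]^p$ from coarse to fine. The first grid of mesh at most $\epsilon^2/(\Lambda F)$ has at most $(2+2\Lambda F\epsilon^{-2})^p$ points. One of them gives a $(\delta_*+\epsilon^2/F)$-accurate model. Apply Corollary 3.1. ■

The role of $R$ is illustrated by quadratic models. Suppose that $\|\nabla^2f\|\le L_1$ and that $\nabla^2f$ is $L_2$-Lipschitz. A net of model Hessians with $\ln N=\mathcal{O}(n^2\ln(2+L_1F\epsilon^{-2}))$ gives $\delta_f(R)\le\epsilon^2/F+L_2R$. The best $R$ in Theorem 3.1 then recovers, up to logarithmic factors, the order $n^{3/2}\epsilon^{-3/2}$ of Doikov and Grapiglia [6] for first-order points.

Theorem 3.1 counts evaluations until a stationary iterate first occurs. The method does not know which iterate this is. Randomization finds out at a constant factor in cost.

**Lemma 3.5** *Let $\nabla f$ be Lipschitz with a known constant, and let $\eta\in(0,1/2)$. Given $K'$ points, one of which is $\epsilon$-stationary, a randomized procedure returns a $2\epsilon$-stationary one with probability at least $1-\eta$, using $\mathcal{O}(K'\ln(1/\eta))$ evaluations.*

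**Proof.** A trial at $z$ draws a standard normal vector $\xi$ and estimates $\nabla f(z)^\top\xi$ to within $\epsilon/100$ by a difference quotient. It succeeds if the estimate is at most $\epsilon$ in absolute value. The probability of success exceeds $0.67$ if $\|\nabla f(z)\|\le\epsilon$, and is below $0.39$ if $\|\nabla f(z)\|>2\epsilon$.

Among $K'$ Bernoulli variables, median elimination [9] selects one whose mean is within $1/4$ of the largest, with probability at least $1-\eta$, using $\mathcal{O}(K'\ln(1/\eta))$ trials. ■

When a Lipschitz constant is known, apply Lemma 3.5 with $\eta=1/8$ to the iterates of each run. Estimate the gradient at the selected point to within $\epsilon/2$ by forward differences, and stop if the estimate has norm at most $5\epsilon/2$. The output is certified to be $3\epsilon$-stationary. Every run with $T\ge T_*$ leads to a stop with probability at least $7/8$, so the expected cost is still $\mathcal{O}(T_*)$.

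## 4 Lower bounds

Fix $n$, $N\ge2$, $F$, $\epsilon$, $R\in(0,F/\epsilon]$, and $\delta\ge0$, and take $x_0=0$. Given families as in Assumption 2.2, call $f$ *admissible* if it satisfies Assumption 2.1 and $\delta_f(R)\le\delta$.

Let $K_*$ be the smallest integer with the following property. For every choice of families there is a method, possibly randomized, whose first $K_*$ evaluations include an $\epsilon$-stationary point with probability at least $3/4$, for every admissible $f$.

**Theorem 4.1** *Let $\kappa=\delta F/\epsilon^2$. There are absolute constants $c,C>0$ such that:*

1. *$K_*>n$;*
2. *if $n\ge2$ and $F/(\epsilon R)\le N^{1/3}$, then $K_*\ge cF\ln N/(\epsilon R)$;*
3. *if $n\ge C\kappa\ln(2+\kappa)$, then $K_*\ge cn\kappa$.*

*When the conditions of both 2 and 3 hold, $K_*$ is thus within constant factors of $n+F\ln N/(\epsilon R)+n\delta F\epsilon^{-2}$.*

Part 2 hides a narrow descending valley in the plane, as in the constructions of [15, 20]. What must be arranged here is that each ball meets few possible valleys, and that an exact value reveals only a few bits on average.

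**Proof.** *Part 1.* Take the single model $m(x)=a\|x\|^2/2$ and $f(x)=m(x)-as\,\xi^\top x$. Here $\xi$ is standard normal, $s>0$, and $as^2=F/(4n)$. Then $\delta_f(R)=0$, and $f$ is admissible with probability at least $7/8$ by Markov's inequality.

Each evaluation reveals one linear measurement of $\xi$. Before each of the first $n$ evaluations, $\xi$ is conditionally standard normal in some direction. Since $\nabla f(x)=a(x-s\xi)$, that evaluation is at an $\epsilon$-stationary point with probability at most $\epsilon/(as)=4ns\epsilon/F$. For small $s$ these probabilities add up to at most $1/2$, which is less than $(7/8)(3/4)$.

*Part 2.* Put $h=\log_2N$ and
$$q=\big\lfloor h\max\{1,F/(400\epsilon R)\}\big\rfloor\ge hF/(800\epsilon R).$$
We show that $K_*>q/10$, and may assume that $q\ge10$.

Let $\nu=\lceil\log_2q\rceil$. Choose a $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[1,\nu+1]$ and to $0$ outside $(0,\nu+2)$, whose first two derivatives are bounded by an absolute constant. Let $\tau(t)=t$ for $t\le q$ and $\tau(t)=q+\tanh(t-q)$ for $t>q$. For $\sigma\in\{0,1\}^q$ define
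$$\gamma_\sigma(t)=a\sum_{j=1}^q\sigma_j\,2^{-(\tau(t)-j)}\chi(\tau(t)-j),\qquad\omega=a2^{-\nu-2}.$$
The absolute constant $a\in(0,1)$ is chosen so that $|\gamma_\sigma'|\le1/2$.

Let $\psi(s)=\sin^2(\pi s/2)$ for $|s|\le1$ and $\psi(s)=1$ otherwise. Let $\alpha$ equal $1$ for $t\le-1$, with $\alpha'$ equal to $3$ on $[0,q+1]$, equal to $0$ outside $(-1,q+2)$, and linear on the two remaining intervals. Set
$$f_\sigma(t,u)=-t+(t-q)_+^2+\Big(\alpha(t)+\sqrt{u^2+\omega^2}\Big)\,\psi\Big(\frac{u-\gamma_\sigma(t)}{\omega}\Big).$$
This function is continuously differentiable, with $f_\sigma(0,0)=0$ and $f_\sigma\ge-2q$. Call $(t,u)$ a *hit* if $|u-\gamma_\sigma(t)|<\omega$.

We claim that a point with $\|\nabla f_\sigma\|\le1/50$ is a hit with $t>q$. At such a point the quantity
$$Z=\partial_tf_\sigma+\gamma_\sigma'\,\partial_uf_\sigma=-1+2(t-q)_++\Big(\alpha'+\frac{\gamma_\sigma'\,u}{\sqrt{u^2+\omega^2}}\Big)\psi$$
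satisfies $|Z|<1/40$. The following cases are therefore impossible.

- If $t\ge q+1$, then $Z\ge1/2$.
- If $0\le t\le q+1$ and $\psi\ge1/2$, then $Z\ge1/4$.
- If $0\le t\le q+1$ and $1/8\le\psi\le1/2$, then $|\psi'|=\pi\sqrt{\psi(1-\psi)}>1$, so $|\partial_uf_\sigma|\ge1/\omega-1/2>1$.
- If $t\le0$ and $\psi\ge1/8$, then $\gamma_\sigma=0$ and $|u|\ge\omega/5$. Both terms of $\partial_uf_\sigma$ have the sign of $u$, so $|\partial_uf_\sigma|\ge1/(8\sqrt{26})>1/50$.

Hence $\psi<1/8$ and the point is a hit. Moreover $Z\le-9/16+2(t-q)_+$, which forces $t>q$. The claim follows.

Let $\ell=\lfloor\tau(t)\rfloor\le q$. The value $\gamma_\sigma(t)$ depends only on the bits with indices in the *window* $\{\ell-\nu-1,\dots,\ell\}\cap\{1,\dots,q\}$. Fix the bits with indices $\ell-\nu-1$ and $\ell$. Distinct patterns of the other bits in the window then give values of $\gamma_\sigma(t)$ more than $2\omega$ apart. So at most four patterns on the window make $(t,u)$ a hit. At a point that is not a hit, $f_\sigma$ has a value that does not involve $\sigma$.

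Draw $\sigma$ uniformly and fix the random choices of the method. We simulate the evaluations while keeping a revealed prefix $\sigma_1,\dots,\sigma_J$, initially empty. There are two cases.

- If $\ell-\nu-1>J$, we answer as if the point were not a hit and reveal nothing. Its $\nu+2$ window bits are all unrevealed, so this answer is wrong with probability at most $2^{-\nu}\le1/q$.
- Otherwise we extend the prefix one bit at a time, until $J\ge\ell$ or all the hitting patterns are contradicted. The revealed bits then determine the true answer, which we give. More than $j$ new bits are needed with probability at most $4\cdot2^{-j}$. The expected number of new bits is thus at most $4$.

If no point of the first case is a hit, the simulation agrees with the real run, and a hit with $t>q$ requires $J=q$. By Markov's inequality, $K'$ evaluations succeed with probability at most $K'/q+4K'/q$. This is at most $1/2$ when $K'\le q/10$.

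It remains to scale the functions and specify the models. With $b=F/(100q\epsilon)$, put
$$\hat f_\sigma(x)=\frac{F}{2q}f_\sigma(x_1/b,\,x_2/b),\qquad x\in\mathbb{R}^n.$$
The initial gap is at most $F$, and $\|\nabla\hat f_\sigma\|\le\epsilon$ is equivalent to $\|\nabla f_\sigma\|\le1/50$. For $\Delta\le R$, let $\mathcal{M}(x;\Delta)$ contain one $\hat f_\sigma$ for each distinct restriction to $B(x;\Delta)$. Then $\delta_f(R)=0$ for every $f=\hat f_\sigma$.

If $F/(\epsilon R)\le400$, there are only $2^q\le N$ functions in all. Otherwise, a restriction depends on at most $2R/b+\nu+3$ bits, where
$$\frac{2R}{b}\le\frac h2,\qquad\nu+3\le\log_2(16q)\le\log_2\frac{hN^{1/3}}{25}\le\frac h2.$$
In both cases the families have at most $N$ members.

*Part 3.* We use [22, Theorem 2.3], with the bound on the gradient norm in that theorem set to $\sqrt{\delta F}$. It gives absolute constants $\kappa_0,C_0$ with the following property. If $\kappa\ge\kappa_0$ and $n\ge C_0\kappa\ln(2+\kappa)$, a randomized method needs $\Omega(n\kappa)$ exact evaluations to output a $2\epsilon$-stationary point, with probability at least $2/3$, for every function with $\delta$-Lipschitz gradient and gap at most $F$.

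These functions are admissible when every family is $\{0\}$. Lemma 3.5 with $\eta=1/12$ turns a method attaining $K_*$ into one that produces such an output with $\mathcal{O}(K_*)$ evaluations. Hence $K_*=\Omega(n\kappa)$. For $\kappa<\kappa_0$ the assertion follows from Part 1.

The last statement of the theorem follows by combining the three parts with Theorem 3.1. ■

## 5 Concluding remarks

The three terms of the bound have separate meanings. Learning the affine part of the model error costs $n$ evaluations. Choosing among the models costs $\ln N$ evaluations for each distance $R$ traveled. What the best model fails to capture is paid for at the usual rate $n\epsilon^{-2}$, with the curvature of the error in place of that of $f$. Under the conditions of Theorem 4.1, none of these costs can be avoided.

The results concern evaluations of $f$ only. The constants are large and have not been optimized. The list of hypotheses may grow by a factor $N$ at each renewal, and Steps 4–6 involve global searches over the models. Algorithm 2.2 is therefore not proposed as a practical solver, and we report no numerical experiments.

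We have also assumed exact values and a known bound $F$, and our stopping test requires randomization and a Lipschitz constant. It remains open which families of surrogates admit the same guarantee with moderate computation, and what the optimal cost is outside the ranges of Theorem 4.1.
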